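# Nonparametric Estimation of Misplacement Probabilities Using Partially Rank-Ordered Set Samples: How Many Cycles Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of a partially rank-ordered set (PROS) sample with $n$ subsets of size $m$ is described by a doubly stochastic matrix of misplacement probabilities. We ask how many cycles are needed to estimate this matrix when the population distribution is unknown. We show that, uniformly in $m$ and up to a fixed power of $n$, the number required for accuracy $\varepsilon$ is $\varepsilon^{-2}e^{n\kappa_m}$, where
$$\kappa_m=\frac{2m}{\pi}\int_{-\infty}^{\infty}\frac{\log\cosh(y/m)}{\cosh y}\,dy .$$
The cost therefore grows like $4^n$ for ranked set sampling and like $(2.57\ldots)^n$ for subsets of size two. It is polynomial exactly when $m$ is at least of order $n/\log n$. We prove that the pseudo-likelihood estimator targeted by the usual EM algorithm attains the exponent $\kappa_m$. Finally, we show that exponentially many cycles in $n/m$ are needed even to distinguish a ranker who is almost always right from one who is almost always wrong.

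## 1 Introduction

Rank-based sampling designs use cheap comparisons to decide which units should receive an expensive measurement. The best known is ranked set sampling (RSS), due to McIntyre (1952). In the PROS design of Ozturk (2011), the ranker only sorts each set into $n$ ordered subsets of $m$ units. The benefit of either design depends on the ranker, whose errors are commonly modelled by a doubly stochastic matrix $\alpha$ (Bohn and Wolfe, 1994; Arslan and Ozturk, 2013).

Only one unit of each set is measured, so a misplacement is never observed directly. Nevertheless, $\alpha$ can be estimated from the measured values. Ozturk (2008, 2010) proposed minimum distance and likelihood methods for RSS, and Arslan and Ozturk (2013) treated parametric PROS models. In their study of density estimation, Nazari, Jafari Jozani and Kharrati-Kopaei (2014) gave a nonparametric EM algorithm for PROS samples. They reported satisfactory estimates from four or ten cycles when $n=m=3$. For the closely related Bernstein copula of fixed order, Dou et al. (2016) give root-$N$ asymptotic normality of the pseudo-likelihood estimator at interior parameter values.

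In this paper, we determine how the number of cycles needed depends on the design. To our knowledge, no lower or upper bound describing this dependence has been given, even for RSS. The answer reveals an advantage of partial ranking: larger subsets make the ranker exponentially easier to assess.

Two other lines of work are relevant. For $m=1$, the component densities form the Bernstein basis, whose condition number is known to grow like $2^n$ (Lyche, 1978; Lyche and Scherer, 2000). Our analytic lemmas extend this exponential rate to block sums of that basis. The adjoint problem, in which one observes binomial counts and estimates the mixing distribution, was studied by Tian et al. (2017), Vinayak et al. (2019) and Lee and Kennedy (2026). The last paper obtains lower bounds from the eigenvalues of Derriennic (1981). We use these eigenvalues in Section 5, but for large $m$ that argument misses the correct exponent by a factor $\pi^2/4$. The sharp result uses methods for weighted polynomials (Totik, 1994; Saff and Totik, 1997).

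Section 2 describes the model and solves an extremal problem that produces $\kappa_m$. Section 3 gives matching bounds on the number of cycles. Section 4 treats the pseudo-likelihood estimator, and Section 5 treats the problem of telling a good ranker from a poor one.

## 2 Background and preliminary results

### 2.1 The imperfect PROS design

Let $n\ge2$, $m\ge1$, $s=nm$ and $d_h=\{(h-1)m+1,\dots,hm\}$. In each of $L$ cycles and for each $j\le n$, a fresh set of $s$ units is sorted into subsets, and a random unit of the $j$th subset is measured. This gives $N=nL$ independent observations $X_{[d_j]i}$.

Let $F$ be the continuous population cdf, and define the densities
$$b_h(u)=n\sum_{r\in d_h}\binom{s-1}{r-1}u^{r-1}(1-u)^{s-r},\qquad 0\le u\le1 .$$
They satisfy $\sum_hb_h=n$. For $c\in\mathbb R^n$, put
$$p_c=\sum_hc_hb_h,\qquad G_c(u)=\int_0^up_c .$$
The model of Nazari et al. (2014, Lemma 1) states that $U_{ji}=F(X_{[d_j]i})$ has density $p_{\alpha_j}$, where $\alpha_j$ is the $j$th row of $\alpha$. RSS is the case $m=1$, and perfect ranking is $\alpha=I$. Double stochasticity gives
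$$\frac1n\sum_{j=1}^nG_{\alpha_j}(u)=u. \tag{1}$$

The parameter set $\mathcal A$ is either the set of all doubly stochastic matrices or the set of symmetric ones. Our loss is the sum of absolute errors,
$$\mathrm{SAE}(\hat\alpha,\alpha)=\sum_{j,h}|\hat\alpha_{jh}-\alpha_{jh}| .$$
Let $L^*(n,m,\varepsilon)$ be the least $L\ge1$ for which some estimator satisfies $\mathbb P\{\mathrm{SAE}(\hat\alpha,\alpha)\le\varepsilon\}\ge2/3$ for all continuous $F$ and all $\alpha\in\mathcal A$. We write $\tau(\alpha)=\operatorname{tr}(\alpha)/n$ for the overall probability of correct placement.

### 2.2 Notation and a basic inequality

Throughout, $A$ denotes a positive absolute constant that may change from line to line. Since $n\ge2$, absolute constants can be absorbed into $n^A$. The matrix of ones is $J$. We use Markov's inequality $\|p'\|_\infty\le2s^2\|p\|_\infty$ for polynomials of degree at most $s$ on $[0,1]$.

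Let $Y$ have density $1/(\pi\cosh y)$, and put
$$Q(y)=m\log\cosh(y/m),\qquad \kappa_m=2\,\mathbb E\,Q(Y).$$

**Lemma 1.** *We have $\kappa_1=\log4$ and $\kappa_2=8\mathsf G/\pi-\log4$, where $\mathsf G$ is Catalan's constant. Moreover, $\kappa_m$ decreases in $m$, and $m\kappa_m$ increases to $\pi^2/4$.*

*Proof.* The variable $\cosh Y$ is distributed as $\sec\Phi$, with $\Phi$ uniform on $(0,\pi/2)$. The two values follow from the classical integrals $\mathbb E\log\cos\Phi=-\log2$ and $\mathbb E\log\cos(\Phi/2)=2\mathsf G/\pi-\log2$. On $z>0$, the function $z^{-1}\log\cosh z$ increases, while $z^{-2}\log\cosh z$ decreases from $1/2$. Since $\mathbb EY^2=\pi^2/4$, the remaining claims follow by monotone convergence. ∎

For $1\le h<n$, let $\beta_h$ be the $\mathrm{Beta}(hm,s-hm)$ density. It is the derivative of $\mathbb P\{\mathrm{Bin}(s-1,u)\ge hm\}$, so
$$p_c'=n\sum_{h=1}^{n-1}a_h\beta_h,\qquad a_h=c_{h+1}-c_h. \tag{2}$$
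For $a\in\mathbb C^{n-1}$, define the norm
$$V(a)=\int_0^1\Big|\sum_ha_h\beta_h(u)\Big|\,du .$$
If $\sum_hc_h=0$, then $p_c$ has integral zero and hence vanishes somewhere. In that case (2) gives
$$\|p_c\|_\infty\le nV(a). \tag{3}$$

The substitution $u=e^{y/m}/\{2\cosh(y/m)\}$ has $du=(2/m)u(1-u)\,dy$ and yields
$$V(a)=\int_{\mathbb R}|P_a(y)|e^{-nQ(y)}dy,\qquad P_a(y)=\sum_{h=1}^{n-1}w_ha_he^{(2h-n)y}, \tag{4}$$
where $w_h=\frac{2h(n-h)}n2^{-s}\binom{s}{hm}$. Note that $\sum_hw_h\le n/2$.

**Lemma 2.** *For $|\theta|\le\pi/2$, let $a^\theta_h=a_he^{2\mathrm ih\theta}$. Then*
$$V(a^\theta)\le\exp\Big\{\frac n2\min\Big(\kappa_m,\frac{\pi|\theta|}m\Big)\Big\}V(a).$$
*Consequently, $\|a\|_\infty\le e^{n\kappa_m/2}V(a)$.*

*Proof.* By complex conjugation we may assume $0<\theta\le\pi/2$. Let $\xi$ be standard Cauchy, $W=\cos\theta+\xi\sin\theta$ and $Y_\theta=\log|W|$. The density of $Y_\theta$ is
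$$\frac{\sin\theta\,\cosh y}{\pi(\sinh^2y+\sin^2\theta)} .$$
Thus $\sinh Y_\theta$ is distributed as $\xi\sin\theta$. In particular, $Y_\theta$ is symmetric, $Y_{\pi/2}$ is distributed as $Y$, and $|Y_\theta|$ is stochastically smaller than $|Y|$.

The law of $W$ is the Poisson kernel of the upper half-plane at $e^{\mathrm i\theta}$. Poisson's formula for $\operatorname{Re}\{(\log w)^2\}$, with $\mathbb P(W<0)=\theta/\pi$, gives $\mathbb EY_\theta^2=\theta(\pi-\theta)$. Since $Q(y)\le y^2/(2m)$, we obtain
$$\mathbb EQ(Y_\theta)\le\tfrac12\min(\kappa_m,\pi\theta/m). \tag{5}$$

For real $x$ and complex $\zeta$, Poisson's formula also gives $\log|e^{x+\mathrm i\theta}-\zeta|\le\mathbb E\log|e^xW-\zeta|$, with equality for real $\zeta$. Now $P_a(y)$ is an even or odd Laurent polynomial in $e^y$. Factoring it, we get
$$\log|P_a(x+\mathrm i\theta)|\le\mathbb E\log|P_a(x+Y_\theta)|. \tag{6}$$
Next, $\cosh(x+y)\cosh(x-y)=\cosh^2x+\sinh^2y\le\cosh^2x\cosh^2y$. By the symmetry of $Y_\theta$, this implies
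$$\mathbb EQ(x+Y_\theta)\le Q(x)+\mathbb EQ(Y_\theta).$$
Combining this with (6) and Jensen's inequality,
$$|P_a(x+\mathrm i\theta)|e^{-nQ(x)}\le e^{n\mathbb EQ(Y_\theta)}\,\mathbb E\big[|P_a(x+Y_\theta)|e^{-nQ(x+Y_\theta)}\big].$$
Since $|P_{a^\theta}(x)|=|P_a(x+\mathrm i\theta)|$, integration over $x$ and (5) prove the first claim.

Finally, the average of $e^{-2\mathrm ih\theta}a^\theta$ over $|\theta|\le\pi/2$ is $a_h$ times the $h$th unit vector. Its $V$-norm is $|a_h|$, so the second claim follows from the triangle inequality. ∎

### 2.3 Sharpness of the inequality

We show that Lemma 2 is sharp by choosing the zeros of $P_a$. The next lemma identifies their distribution.

**Lemma 3.** *Let $S=mS_1+S_2$, where $S_1$ and $S_2$ are independent with densities $\frac12\operatorname{sech}^2t$ and $\frac2{\pi^2}\log\coth(|t|/2)$. Then $S$ has a symmetric unimodal density bounded by $1/2$, and*
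$$\mathbb E\log|2\sinh(y-S)|=Q(y)+m\log2,\qquad \mathbb E\log(2\cosh S)=\frac{\kappa_m}2+m\log2 .$$

*Proof.* Convolution preserves symmetric unimodality, and the density of $mS_1$ is at most $1/2$. Write $\log|2\sinh t|=|t|-k(t)$, where
$$k(t)=-\log(1-e^{-2|t|})=\sum_{l\ge1}\frac{e^{-2l|t|}}l .$$
The density of $S_2$ equals $4\pi^{-2}\sum_{l\text{ odd}}e^{-l|t|}/l$. Taking Fourier transforms term by term,
$$\hat k(\omega)=\frac{\pi\omega\coth(\pi\omega/2)-2}{\omega^2},\qquad \varphi(\omega):=\mathbb Ee^{\mathrm i\omega S_2}=\frac{2\tanh(\pi\omega/2)}{\pi\omega}.$$
The integrable function $\mathbb E|y-S_2|-|y|$ has Fourier transform $2(1-\varphi)/\omega^2$, which equals $\hat k\varphi$. Hence it coincides with $\mathbb Ek(y-S_2)$, both functions being continuous. This says that
$$\mathbb E\log|2\sinh(y-S_2)|=|y| .$$
Also $\mathbb E|y-mS_1|=Q(y)+m\log2$, because both sides have the same second derivative and equal $|y|+o(1)$ at infinity. The first identity follows.

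The equality case in the derivation of (6), with $x=0$ and $\theta=\pi/2$, gives $\log(2\cosh t)=\mathbb E\log|2\sinh(Y-t)|$. Averaging over $t=S$ proves the second identity. ∎

**Lemma 4.** *There is a real vector $a$ with $\|a\|_\infty=1$ and $V(a)\le n^Ae^{-n\kappa_m/2}$.*

*Proof.* If $n=2$ or $m>n$, then $n\kappa_m<3$ and a unit vector suffices. Otherwise put $q=n-2$. We use discretization by centres of mass, as in Totik (1994). Divide $\mathbb R$ into $q$ intervals, each of probability $1/q$ under $S$, and let $t_1,\dots,t_q$ be the conditional means of $S$ on them. Define $a$ by
$$P_a(y)=\prod_{l=1}^q2\sinh(y-t_l).$$
Every interval $E$ contains at least $q\,\mathbb P(S\in E)-2$ of the points $t_l$.

We first bound $P_a$ on the real line. Jensen's inequality gives $\sum_l|y-t_l|\le q\,\mathbb E|y-S|$. The set $E_\lambda=\{t:k(y-t)>\lambda\}$ is an interval of length $-\log(1-e^{-\lambda})$. Hence $q\,\mathbb P(S\in E_\lambda)\le ne^{-\lambda}$ for $\lambda\ge\log2$, and
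$$q\,\mathbb Ek(y-S)-\sum_lk(y-t_l)\le\int_0^\infty\min\{2,q\,\mathbb P(S\in E_\lambda)\}\,d\lambda\le2\log n+1 .$$
By Lemma 3, $|P_a(y)|\le en^22^{qm}e^{qQ(y)}$. Since $e^{2Q(y)}\ge(1+y^2/m^2)^m\ge1+y^2/m$, formula (4) gives
$$V(a)\le e\pi n^2\sqrt m\,2^{qm}. \tag{7}$$

We next bound $|P_a(\mathrm i\pi/2)|=\prod_l2\cosh t_l$ from below. Write $\log(2\cosh t)=|t|+k_1(t)$, where $k_1$ is unimodal and $0\le k_1\le\log2$. The same level-set argument gives
$$\sum_lk_1(t_l)\ge q\,\mathbb Ek_1(S)-2\log2 .$$
If $q$ is even, then $\sum_l|t_l|=q\,\mathbb E|S|$. If $q$ is odd, the deficit in this equality is the conditional mean of $|S|$ on the central interval. The quantile function of $|S|$ is convex and vanishes at zero, so the deficit is at most $\mathbb E|S|/q$. By Lemmas 1 and 3, this is at most $(m+1)(\log2)/q\le4\log2$. Therefore
$$\frac n2\|a\|_\infty\ge|P_a(\mathrm i\pi/2)|\ge\frac{2^{qm}e^{q\kappa_m/2}}{64}\ge\frac{2^{qm}e^{n\kappa_m/2}}{256}.$$
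Combining this with (7) and $m\le n$, and rescaling $a$, completes the proof. ∎

## 3 The number of cycles needed

In this section, we first determine $L^*(n,m,\varepsilon)$ up to a power of $n$. We then show that the same exponent governs the probabilities of correct placement.

### 3.1 Main results

The upper bound rests on the following stability estimate.

**Lemma 5.** *For every $c\in\mathbb R^n$, we have $\|c\|_1\le n^Ae^{n\kappa_m/2}\|G_c\|_\infty$.*

*Proof.* Suppose first that $m\le256n$, so that $s\le256n^2$. Markov's inequality gives $\|p_c\|_\infty\le2s^2\|G_c\|_\infty$ and $\|p_c'\|_\infty\le4s^4\|G_c\|_\infty$. Since $p_c(0)=nc_1$, formula (2) and Lemma 2 yield
$$\|c\|_1\le n|c_1|+n^2\|a\|_\infty\le\big(2s^2+4ns^4e^{n\kappa_m/2}\big)\|G_c\|_\infty .$$

Now let $m>256n$. Put $E_h=((h-1)/n,h/n]$ and $M_{lh}=\int_{E_l}b_h$. Take $W$ uniform on $E_h$, set $r=\lceil sW\rceil$, and given $W$ draw $U$ from $\mathrm{Beta}(r,s-r+1)$. Then $U$ has density $b_h$, and
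$$\mathbb E[(U-W)^2\mid W]\le\frac1{4s}+\frac1{s^2}\le\frac1s .$$
By Chebyshev's inequality,
$$1-M_{hh}\le2n\int_0^\infty\min\Big(1,\frac1{sx^2}\Big)dx=4\sqrt{\frac nm}\le\frac14 .$$
The columns of $M$ sum to one, so $\|(I-M)c\|_1\le\|c\|_1/2$. Thus $\|c\|_1\le2\|Mc\|_1\le4n\|G_c\|_\infty$. ∎

For the lower bounds we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If two laws can be tested against each other with both error probabilities at most $1/3$, their total variation distance is at least $1/3$. By Pinsker's inequality, their Kullback–Leibler divergence is then at least $2/9$.

**Lemma 6.** *Let $\sum_hc_h=0$, $|c_j|=\|c\|_\infty=1$ and $0<t\le1$. There are symmetric doubly stochastic matrices $\alpha^\pm$ with*
$$\|\alpha_j^+-\alpha_j^-\|_1=t,\qquad \alpha^+_{jj}-\alpha^-_{jj}=t/\|c\|_1 ,$$
*such that testing between them with error probabilities at most $1/3$ requires $L\ge2/(9t^2\|p_c\|_\infty^2)$, even if $F$ is known.*

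*Proof.* Put $\gamma=\|c\|_1\ge2$, write $|c|=(|c_h|)_h$, and take
$$\alpha^\pm=\frac12\Big\{\frac Jn+\frac{|c||c|^{\mathsf T}\pm t\,cc^{\mathsf T}}\gamma+\operatorname{diag}(1-|c_h|)\Big\}.$$
These matrices are symmetric and doubly stochastic, and they have the stated differences. Their row densities are at least $1/2$, and those of row $l$ differ by $tc_lp_c/\gamma$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence between the two samples is at most
$$2Lt^2\|p_c\|_\infty^2\sum_lc_l^2/\gamma^2\le Lt^2\|p_c\|_\infty^2 .\qquad∎$$

Let $\hat F$ be the empirical cdf of all $N$ observations, and put $\hat U_{ji}=\hat F(X_{[d_j]i})$. Let $\hat G_j$ be the empirical cdf of $\hat U_{j1},\dots,\hat U_{jL}$. Define $\tilde\alpha$ as a minimizer over $\mathcal A$ of $\max_j\|\hat G_j-G_{\alpha_j}\|_\infty$.

**Theorem 1.** *There is an absolute constant $A$ such that, for all $n\ge2$, $m\ge1$ and $0<\varepsilon\le1/3$,*
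$$n^{-A}\,\varepsilon^{-2}e^{n\kappa_m}\le L^*(n,m,\varepsilon)\le n^{A}\,\varepsilon^{-2}e^{n\kappa_m}.$$
*The lower bound holds even if $F$ is known. The upper bound is attained by $\tilde\alpha$.*

*Proof.* The vector with sum zero whose increments are given by Lemma 4 has maximum norm at least $1/2$. Rescaling it and using (3), we obtain $c$ with
$$\sum_hc_h=0,\qquad\|c\|_\infty=1,\qquad\|p_c\|_\infty\le n^Ae^{-n\kappa_m/2}. \tag{8}$$
Apply Lemma 6 with $t=3\varepsilon$. The two matrices are more than $2\varepsilon$ apart in SAE, so an $\varepsilon$-accurate estimator tests between them. This proves the lower bound.

For the upper bound, let $H_j$ be the empirical cdf of $U_{j1},\dots,U_{jL}$, and put $\delta=\max_j\|H_j-G_{\alpha_j}\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\delta>x)\le2ne^{-2Lx^2}$. Hence $\delta^2\le\log(6n)/(2L)$ with probability at least $2/3$.

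Almost surely $\hat U_{ji}=n^{-1}\sum_lH_l(U_{ji})$, so (1) implies $|\hat U_{ji}-U_{ji}|\le\delta$. Since $p_{\alpha_j}\le n$, it follows that $\|\hat G_j-G_{\alpha_j}\|_\infty\le(n+1)\delta$. By the definition of $\tilde\alpha$,
$$\|G_{\tilde\alpha_j-\alpha_j}\|_\infty\le2(n+1)\delta\quad\text{for all }j .$$
Lemma 5 now gives $\mathrm{SAE}(\tilde\alpha,\alpha)\le n^Ae^{n\kappa_m/2}\delta$, which proves the upper bound. ∎

Theorem 1 shows that, for fixed $\varepsilon$,
$$\log L^*=n\kappa_m+O(\log n)$$
uniformly in $m$. By Lemma 1, the growth factor per subset is $4$ for RSS and $e^{8\mathsf G/\pi}/4\approx2.576$ for $m=2$. If $m\to\infty$ and $m=o(n/\log n)$, then
$$\log L^*\sim\frac{\pi^2n}{4m}=\frac{\pi^2n^2}{4s}.$$
Along any sequence of designs, $L^*$ is bounded by a power of $n$ if and only if $n/m=O(\log n)$. Equivalently, the set size must be at least of order $n^2/\log n$.

**Remark 1.** We have not optimized $A$. The theorem describes the growth of the cost and is not a numerical prescription for small designs.

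### 3.2 Estimating the probabilities of correct placement

One might hope that a single diagonal entry is much easier to estimate than the whole matrix, or that the difficulty is confined to exceptional matrices. The next theorem rules out both possibilities.

**Theorem 2.** *The following bounds hold even if $F$ is known.*

*(i) There is an index $j$ such that estimating $\alpha_{jj}$ within $\varepsilon$, with probability at least $2/3$ for all $\alpha\in\mathcal A$, requires*
$$L\ge n^{-A}\exp\{(1-A\sqrt\varepsilon)\,n\kappa_m\}.$$

*(ii) Let $\alpha^\circ\in\mathcal A$ have all entries at least $\sigma/n$, and let $0<\varepsilon\le\sigma/(4n^2)$. Estimating $\tau(\alpha)$ within $\varepsilon$, with probability at least $2/3$ for all $\alpha\in\mathcal A$ within entrywise distance $2n\varepsilon$ of $\alpha^\circ$, requires*
$$L\ge\sigma n^{-A}\varepsilon^{-2}e^{n\kappa_m}.$$

*Proof.* For part (i), take $a$ from Lemma 4 and choose $j$ with $|a_j|=1$. For $0<\theta\le1$, let $\Theta$ be a sum of four independent uniform variables on $[-\theta/4,\theta/4]$. Put
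$$\chi(l)=\mathbb Ee^{2\mathrm il\Theta}=\Big(\frac{\sin(l\theta/2)}{l\theta/2}\Big)^4,\qquad a_h'=a_h\chi(h-j).$$
Then $a'=\mathbb E[e^{-2\mathrm ij\Theta}a^\Theta]$, so Lemma 2 gives
$$V(a')\le n^Ae^{-n(\kappa_m-\pi\theta/m)/2}. \tag{9}$$

Let $c$ have sum zero and increments $a'$. Then $\|c\|_\infty\ge1/2$. Evaluating (3) at $0$ and $1$ gives $|c_1|,|c_n|\le V(a')$. Summing the increments from the left for $h\le j$ and from the right for $h>j$, we get
$$\|c\|_1\le nV(a')+\sum_{l\in\mathbb Z}|l|\chi(l)\le nV(a')+A\theta^{-2}.$$
If $nV(a')\le1$, it follows that $\|c\|_1/\|c\|_\infty\le A_0\theta^{-2}$ for an absolute constant $A_0$.

Choose $\theta=\sqrt{3A_0\varepsilon}$. We may assume $\theta\le1$, since otherwise the claim is trivial for large $A$. If $nV(a')\le1$, Lemma 6 applied to $c/\|c\|_\infty$ with $t=1$ gives matrices whose $(j,j)$ entries differ by at least $3\varepsilon$. By (3) and (9),
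$$L\ge n^{-A}e^{n(\kappa_m-\pi\theta/m)} .$$
If $nV(a')>1$, the same bound follows from (9) and $L\ge1$. Part (i) follows because $1/m\le\kappa_m/\log4$.

For part (ii), take $c$ from (8) and let $\alpha^\pm=\alpha^\circ\pm2n\varepsilon\,cc^{\mathsf T}$. These matrices belong to $\mathcal A$, and their row densities are at least $\sigma/2$. Their values of $\tau$ differ by at least $4\varepsilon$. As in Lemma 6, the divergence between the two samples is at most $32Ln^3\varepsilon^2\|p_c\|_\infty^2/\sigma$. It must be at least $2/9$, and the result follows from (8). ∎

Part (ii) applies, for example, near the matrices with constant diagonal $\alpha_0\in(0,1)$ and constant off-diagonal entries that Nazari et al. (2014) use in their simulations. It concerns an analyst who does not know in advance that $\alpha$ has this one-parameter form.

## 4 The pseudo-likelihood estimator

The algorithm of Nazari et al. (2014, Section 4) is the EM algorithm for the concave function
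$$\ell(\alpha)=\sum_{j=1}^n\sum_{i=1}^L\log p_{\alpha_j}(\hat U_{ji}).$$
Let $\hat\alpha$ be any measurable maximizer of $\ell$ over $\mathcal A$. We study this maximizer, and not the speed of the iteration. No lower bound on the entries of $\alpha$ is assumed. Write
$$p_j=p_{\alpha_j},\qquad \hat p_j=p_{\hat\alpha_j},\qquad \rho^2=\sum_j\|\hat p_j-p_j\|_1^2 .$$

**Lemma 7.** *For all $F$ and $\alpha\in\mathcal A$, we have $\mathbb E\rho\le s^A\sqrt{\log(2L)/L}$.*

*Proof.* Since $\rho\le2\sqrt n$, we may assume $L\ge n$. We begin with the standard convexity and bracketing argument (see van de Geer, 2000), and then control the effect of estimating $F$.

Put $\psi_j=(\hat p_j-p_j)/(\hat p_j+p_j)$. All $\hat p_j(\hat U_{ji})$ are positive, because $\ell(\hat\alpha)\ge\ell(J/n)=0$. From $\ell(\hat\alpha)\ge\ell((\hat\alpha+\alpha)/2)$ and $\log x\le x-1$,
$$\sum_{j,i}\psi_j(\hat U_{ji})\ge0. \tag{10}$$

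*The sum at the points $U_{ji}$.* For $g\in\{0,1/L,\dots,1\}^n$, let
$$\psi_j^g=\frac{p_g-p_j}{p_g+p_j},\qquad T_j(g)=\int_0^1\frac{(p_g-p_j)^2}{p_g+p_j}.$$
Then $\int\psi_j^gp_j=\{\|g\|_1-1-T_j(g)\}/2$ and $\int(\psi_j^g)^2p_j\le T_j(g)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each term of
$$Z=\sum_{j,g}\exp\Big\{\frac14\sum_i\psi_j^g(U_{ji})-\frac L8(\|g\|_1-1)+\frac L{16}T_j(g)\Big\}$$
has expectation at most one. Thus $\mathbb EZ\le n(L+1)^n$.

For each $j$, round $\hat\alpha_j$ up to a grid vector $g$. Then $\psi_j\le\psi_j^g$ and $\|p_g-\hat p_j\|_1=\|g\|_1-1\le n/L\le1$. By the Cauchy–Schwarz inequality, $\|p_g-p_j\|_1^2\le3T_j(g)$, and so $\|\hat p_j-p_j\|_1^2\le6T_j(g)+2n/L$. It follows that
$$\frac1L\sum_{j,i}\psi_j(U_{ji})\le-\frac{\rho^2}{24}+R_1,\qquad R_1=\frac{n^2+4n\log(1+Z)}L . \tag{11}$$
By Jensen's inequality, $\mathbb ER_1\le An^2\log(2L)/L$.

*Replacing $U_{ji}$ by $\hat U_{ji}$.* Put $v(u)=u(1-u)$. Termwise differentiation gives $|p_c'|\le sp_c/v$ for every nonnegative vector $c$. Let $\phi=\hat p_j-p_j$. Markov's inequality, applied to $\phi$ and to its primitive, gives $\|\phi'\|_\infty\le2s^2\|\phi\|_\infty$ and $\|\phi\|_\infty\le2s^2\rho$. Since $v\le1/4$ and $s\ge2$,
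$$|\psi_j'|\le\frac{|\phi'|+s|\phi|/v}{p_j}\le\frac{2s^4\rho}{v\,p_j}. \tag{12}$$

Call $(j,i)$ *regular* if $v(U_{ji})\ge1/N$ and $|\hat U_{ji}-U_{ji}|\le v(U_{ji})/(2s)$. For a regular pair, we have $v\ge v(U_{ji})/2$ and $p_j\ge p_j(U_{ji})/e$ on the segment joining $U_{ji}$ to $\hat U_{ji}$. Define
$$R_2=\frac{\#\{\text{irregular pairs}\}}L,\qquad R_3=\frac1L\sum_{\text{regular}}\frac{|\hat U_{ji}-U_{ji}|}{v(U_{ji})\,p_j(U_{ji})}.$$
From (10)–(12) and $|\psi_j|\le1$, we get $\rho^2/24\le R_1+2R_2+4es^4\rho R_3$. Hence
$$\rho\le96es^4R_3+\sqrt{24R_1+48R_2}. \tag{13}$$

Given $U_{ji}=u$, the variable $N\hat U_{ji}-1$ is a sum of independent indicators. By (1) and the concavity of $v$, its mean is $Nu-G_{\alpha_j}(u)$ and its variance is at most $Nv(u)$. Therefore, when $v(u)\ge1/N$,
$$\mathbb E[(\hat U_{ji}-u)^2\mid U_{ji}=u]\le2v(u)/N .$$
In $\mathbb ER_3$ the density $p_j$ cancels, so
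$$\mathbb ER_3\le n\int_0^1\sqrt{\frac2{Nv(u)}}\,du=\pi\sqrt{\frac{2n}L}.$$
By Chebyshev's inequality and $\sum_jp_j=n$,
$$\mathbb ER_2\le n\int_0^1\min\Big\{1,\frac{8s^2}{Nv(u)}\Big\}du\le\frac{As^2\log(2L)}L .$$
Taking expectations in (13) completes the proof. ∎

We also consider the total squared displacement $D(\alpha)=\sum_{j,h}(j-h)^2\alpha_{jh}$.

**Theorem 3.** *For all $F$ and $\alpha\in\mathcal A$:*

*(i) $\mathbb E\,\mathrm{SAE}(\hat\alpha,\alpha)\le s^Ae^{n\kappa_m/2}\sqrt{\log(2L)/L}$.*

*(ii) $\mathbb E|D(\hat\alpha)-D(\alpha)|\le s^A\sqrt{\log(2L)/L}$.*

*(iii) If $\alpha=I$, then $\mathbb E\,\mathrm{SAE}(\hat\alpha,I)\le s^A\sqrt{\log(2L)/L}$.*

*Proof.* Part (i) follows from Lemmas 5 and 7, because $\|G_c\|_\infty\le\|p_c\|_1$.

The mean of $b_h$ is $mh/(s+1)$ plus a constant not depending on $h$. Therefore
$$\Big|\sum_hh(\hat\alpha_{jh}-\alpha_{jh})\Big|\le(n+1)\|\hat p_j-p_j\|_1 .$$
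Double stochasticity gives $D(\alpha)=2\sum_jj^2-2\sum_{j,h}jh\,\alpha_{jh}$, so part (ii) follows from Lemma 7.

Finally, $\mathrm{SAE}(\hat\alpha,I)=2\sum_{j\ne h}\hat\alpha_{jh}\le2D(\hat\alpha)$ and $D(I)=0$. This proves part (iii). ∎

For $m\le n$ and $\varepsilon\le1/3$, Theorem 3 shows that $\hat\alpha$ reaches accuracy $\varepsilon$ with $n^A\varepsilon^{-2}\log(1/\varepsilon)\,e^{n\kappa_m}$ cycles. It therefore has the optimal exponent throughout the range in which the cost is superpolynomial. Under perfect ranking, the exponential factor disappears without any change to the estimator.

## 5 Distinguishing a good ranker from a poor one

Tests of perfect ranking are well established for RSS (Frey et al., 2007). Since $D(\alpha)\ge n\{1-\tau(\alpha)\}$, Theorem 3(ii) shows that $\tau=1$ can be tested against $\tau\le0.99$ with a number of cycles polynomial in $s$. We now show that allowing a small probability of error under the null hypothesis changes the problem completely. The eigenvalues in the following lemma are those of Derriennic (1981).

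**Lemma 8.** *If $\sum_hc_hh^l=0$ for $0\le l<k$, then $\|p_c\|_2^2\le ne^{-k^2/s}\|c\|_2^2$.*

*Proof.* For $0\le r<s$, let $\pi_r(u)=\binom{s-1}ru^r(1-u)^{s-1-r}$, and define the symmetric matrix $H_{rr'}=s\int_0^1\pi_r\pi_{r'}$. The binomial and beta moment formulas give
$$\sum_{r'}H_{rr'}\,r'(r'-1)\cdots(r'-l+1)=\lambda_l\,(r+1)\cdots(r+l),\qquad\lambda_l=\prod_{i=1}^l\frac{s-i}{s+i}\le e^{-l^2/s}.$$
Thus $H$ is triangular with respect to polynomial degree. On the orthogonal complement of the polynomials of degree less than $k$, its eigenvalues are $\lambda_l$ with $l\ge k$.

The vector $\tilde c\in\mathbb R^s$ that repeats each $c_h$ exactly $m$ times lies in this complement, since block sums of a polynomial form a polynomial in $h$ of the same degree. Hence
$$\|p_c\|_2^2=\frac{n^2}s\,\tilde c^{\mathsf T}H\tilde c\le ne^{-k^2/s}\|c\|_2^2 .\qquad∎$$

**Theorem 4.** *Let $0<\eta<1/2$, and let $\alpha$ range over all doubly stochastic matrices. Even if $F$ is known, any test of $\tau(\alpha)\ge1-\eta$ against $\tau(\alpha)\le\eta$ with error probabilities at most $1/3$ requires*
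$$L\ge\frac1{3n^{3/2}}\exp\Big(\frac{\eta^3n}{288\,m}\Big).$$

*Proof.* Put $K=\lceil\sqrt{10/\eta}\,\rceil\le4/\sqrt\eta$, $r=\lfloor\eta n/(6K)\rfloor$ and $M=rK$. If $r=0$, the asserted bound is less than one, so assume $r\ge1$.

We first construct a signed measure with vanishing moments and a large atom. The use of sparse interpolation nodes follows the dual polynomials of Špalek (2008) and Bun and Thaler (2015). Let $x_0=1$ and $x_i=iK$ for $1\le i\le r$. The Lagrange weights for extrapolating from the points $x_i^2$ to zero are
$$\nu_i=\prod_{l\ne i}\frac{x_l^2}{x_l^2-x_i^2}.$$
They sum to one, and for $i\ge1$,
$$|\nu_i|=\frac1{i^2K^2-1}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac2{i^2K^2-1}.$$
Hence $\sum_{i\ge1}|\nu_i|\le5/K^2$. The signed measure
$$z=\frac1{1+5/K^2}\Big\{\delta_0-\sum_{i=0}^r\nu_i\,\frac{\delta_{x_i}+\delta_{-x_i}}2\Big\}$$
is supported on the integers in $[-M,M]$ and annihilates polynomials of degree less than $k=2r+2$. Its positive and negative parts each have mass at most one, and $z_0\ge1-5/K^2$.

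We now build a matrix $\Delta$ with zero row and column sums. For $M<j\le n-M$, put $\Delta_{jh}=z_{h-j}$, and let $y$ be the sum of these rows. Then $|y_h|\le1$, and $y_h=0$ for $2M<h\le n-2M$. Set each of the remaining $2M$ rows equal to $-y/(2M)$.

Every row of $\Delta$ has absolute sum at most two. So does every column: if its middle entries have positive and negative masses $x,x'\le1$, its absolute sum is $x+x'+|x-x'|\le2$. Thus the positive and negative parts $\Delta^\pm$ have common row sums $e_j\le1$ and common column sums $f_h\le1$. The matrices
$$\alpha^\pm_{jh}=\Delta^\pm_{jh}+\frac{(1-e_j)(1-f_h)}{\sum_l(1-e_l)},$$
with $0/0=0$, are therefore doubly stochastic. Moreover,
$$\tau(\alpha^+)-\tau(\alpha^-)\ge\frac{(n-2M)(1-5/K^2)-1}n\ge1-\frac{3M}n-\frac5{K^2}\ge1-\eta .$$
Hence $\tau(\alpha^+)\ge1-\eta$ and $\tau(\alpha^-)\le\eta$.

Every row of $\Delta=\alpha^+-\alpha^-$ satisfies the condition of Lemma 8 and has Euclidean norm at most two. The total variation distance between the two samples is consequently at most $Ln^{3/2}e^{-k^2/(2s)}$. This must be at least $1/3$, and $k\ge\eta n/(3K)\ge\eta^{3/2}n/12$. The result follows. ∎

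Theorem 4 shows that the exponential cost is not confined to a few rows or to high precision. For every fixed $\eta$, the logarithm of the number of cycles needed for this test is of order $n/m$ whenever $m=o(n/\log n)$. The matching upper bound comes from Theorem 1.

**Remark 2.** A nonzero vector in $\mathbb R^n$ has at most $n-1$ vanishing moments, and $-\log\lambda_{n-1}\sim n/m$ as $n,m\to\infty$. The eigenvalue bound in Lemma 8 therefore cannot give the exponent $\pi^2n/(4m)$ of Theorem 1. We have not determined the best constant in Theorem 4 as a function of $\eta$.
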